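\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\title{Gap-free convergence to an $\epsilon$-efficient Nash equilibrium:\\ log-linear learning with recall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast decentralized players can reach an $\epsilon$-efficient Nash equilibrium of a potential game from an arbitrary initial state. With $N$ players and $A$ actions, the known guarantee for log-linear learning is $(A^N/\epsilon)^{O(1/\Delta)}$ rounds, where the suboptimality gap $\Delta$ can be arbitrarily small. We remove the gap. If each player recalls her own recent actions and adds a habit bonus to the log-linear rule, then $(A/\epsilon)^{O(N)}$ rounds suffice in every potential game. This is optimal up to the constant in the exponent, among all stationary rules and whatever their memory. A rule with bounded memory cannot be polynomial in $1/\epsilon$ at all. In generic games, a variant of our rule is polynomial in both $A^N$ and $1/\epsilon$. Further variants are polynomial in $N$ and $1/\epsilon$ in symmetric games with observed action counts and in supermodular games with a shared round counter. Finally, the optimal rate is still attained when players see only noisy samples of their own payoffs.
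\end{abstract}

\section{Introduction}

Robot teams, road networks and communication systems consist of agents that each pursue a private utility. When the utilities admit a potential function \cite{MS}, its maximizers are Nash equilibria, and in many designs they are also the best outcomes for the system. These equilibria are called efficient. Other equilibria can be far worse, so it matters which one the agents learn.

The standard way to select an efficient equilibrium is log-linear learning \cite{Blume}. All players run one fixed rule, they exchange no messages, and the long-run outcome does not depend on the initial state. The last property lets the system recover when the game changes or when agents are switched on at different times. The weakness of the rule is its speed. To separate two equilibria whose potentials differ by $\Delta$, its rationality parameter must be at least of order $1/\Delta$. Leaving the worse equilibrium can then take time exponential in $1/\Delta$.

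We ask whether every rule with these properties must pay this cost, and what the best possible convergence time is. We show that a small change to log-linear learning avoids the cost, and we prove a matching lower bound.

\subsection{Related work}

Log-linear learning and its payoff-based variants select potential maximizers asymptotically \cite{Blume,MSh}. The closest work to ours is by Maddux, Ouhamma, Catic and Kamgarpour \cite{MOCK}, whose setting and efficiency criterion we adopt. They prove convergence times of the form $(A^N/\epsilon)^{O(1/\Delta)}$ in general potential games and $(N^A/\epsilon)^{O(1/\Delta)}$ in symmetric ones, and they treat two-point feedback and small perturbations. Earlier guarantees for routing and symmetric games need no gap but are exponential in $1/\epsilon$ \cite{AS,SS}. In coordination games on well-connected graphs, log-linear learning can take time exponential in $N$ \cite{MoSa}; see \cite{AFPPP} for mixing times.

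Trial-and-error rules use private moods, and detect the moves of others through changes in payoff \cite{Young}. They select welfare-maximizing outcomes in the sense of stochastic stability \cite{PY,MYP}. Our rule for generic games borrows this way of detecting moves. Recent finite-time guarantees for welfare maximization use synchronized phases, broadcast bits and a gap assumption \cite{KDS}. Stationary rules with bounded recall that converge from every state are studied in \cite{HM,JLSW}, where the target is an arbitrary Nash equilibrium.

The invariant law of our rule is known in physics. It is the path-integral measure used in simulated quantum annealing \cite{MST}, and Crosson and Harrow \cite{CH} proved that this method crosses the barrier of a particular cost function exponentially faster than simulated annealing. We show that uncoupled players can realize this measure by laying its replicas out in real time, and we bound the convergence time for every potential.

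To our knowledge, no stationary rule was known to be polynomial in $1/\epsilon$ uniformly over potential games, even with two players.

\subsection{Contributions}

\begin{itemize}
\item Log-linear learning with recall converges in $(A/\epsilon)^{O(N)}$ rounds in every potential game (Theorem~\ref{thm:main}).
\item Every stationary rule needs $(A/\epsilon)^{\Omega(N)}$ rounds (Theorem~\ref{thm:lower}). With bounded memory, the time is exponential in a power of $1/\epsilon$ (Theorem~\ref{thm:memory}).
\item Variants converge in $(A^N/\epsilon)^{O(1)}$ rounds in generic games, and in $(N^A/\epsilon)^{O(1)}$ rounds in symmetric games with observed action counts (Theorem~\ref{thm:generic}). With a shared round counter, $(NA/\epsilon)^{O(1)}$ rounds suffice for time-averaged efficiency in supermodular games (Theorem~\ref{thm:super}).
\item The rate $(A/\epsilon)^{O(N)}$ also holds with noisy one-point feedback and no scheduler (Theorem~\ref{thm:noise}).
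\end{itemize}

Two technical observations drive these results.
\begin{itemize}
\item Recall of length $L$ multiplies the effective rationality by $L$ (Lemma~\ref{lem:eff}), while the barriers between equilibria grow only with $\log L$ (Lemma~\ref{lem:poincare}).
\item Players who have not yet seen each other's influence cannot synchronize their experiments, even through the scheduler (Lemma~\ref{lem:perm}).
\end{itemize}

\noindent\textit{Notations:} We write $[N]=\{1,\dots,N\}$, $\one[\cdot]$ for an indicator, and $d$ for the Hamming distance between profiles. Logarithms are natural. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde O$ also hides logarithmic factors.

\section{Problem setup}

There are $N\ge2$ players with action set $\cA=\{0,\dots,A-1\}$, $A\ge2$, and utilities $U_i:\cA^N\to[0,1]$. As in \cite{MOCK}, the game has a potential $\Phi:\cA^N\to[0,1]$, meaning that
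\[
U_i(b,a_{-i})-U_i(a)=\Phi(b,a_{-i})-\Phi(a)\qquad\text{for all } i\in[N],\ b\in\cA,\ a\in\cA^N .
\]
Let $\Phi^*=\max\Phi$. The gap $\Delta$ is the difference between the two largest values of $\Phi$. A profile $a$ is an \emph{$\epsilon$-efficient Nash equilibrium} if $\Phi(a)\ge\Phi^*-\epsilon$, where $\epsilon\in(0,1)$.

\begin{definition}\label{def:rule}
In a \emph{stationary rule}, each player has a private state, and round $t=1,2,\dots$ proceeds as follows.
\begin{enumerate}
\item A player $I_t$ is selected uniformly, independently of the past. Each player learns only whether she was selected.
\item Every other player chooses an action using her state. Player $i=I_t$ sees the vector $U_i(\cdot,a^t_{-i})$ and chooses using this vector and her state.
\item Every player $j$ sees $U_j(\cdot,a^t_{-j})$ and updates her state.
\end{enumerate}
Choices and updates may use private randomness. They may depend on the player's identity and on $N,A,\epsilon$, but not on $t$. State spaces are unrestricted.
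\end{definition}

Log-linear learning is a stationary rule whose state is the last action. A state may also contain a counter, but the next definition does not let the players assume that their counters agree.

\begin{definition}\label{def:time}
A rule \emph{converges in $T$ rounds} on a class of games if
\[
\E[\Phi(a^t)]\ge\Phi^*-\epsilon
\]
for every game in the class, all initial states and all $t\ge T$.
\end{definition}

By Markov's inequality, running a rule with accuracy $\epsilon\delta$ makes $a^t$ an $\epsilon$-efficient Nash equilibrium with probability at least $1-\delta$.

\section{Convergence of log-linear learning with recall}

We first describe the rule, and then state the upper and lower bounds.

\subsection{Algorithm and background}\label{sec:alg}

The parameters are a rationality $\beta>0$, a habit strength $\kappa>0$ and a recall length $L\ge2$. The state of a player is the list of her own last $L$ actions, initially arbitrary. In round $t$, every player $j\ne I_t$ plays $a_j^t=a_j^{t-L}$. The selected player $i$ plays $b$ with probability
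\begin{equation}\label{eq:rule}
p_i^t(b)\ \propto\ \exp\Big(\beta U_i(b,a^t_{-i})+\kappa\one[b=a_i^{t-1}]+\kappa\one[b=a_i^{t-L+1}]\Big).
\end{equation}
Thus each player cycles through a plan of length $L$, and when she revises an entry she favors the actions in the two adjacent entries. Only one player revises per round, although several may change action while following their plans. Taking $L=1$ and dropping the habit terms gives classical log-linear learning.

For the analysis, store the last $L$ profiles in a ring $\omega=(\omega_1,\dots,\omega_L)$ with indices modulo $L$, placing $a^t$ at position $t$. In a round $t\equiv\ell$, the neighbors of position $\ell$ hold $a^{t-1}$ and $a^{t-L+1}$. By the potential property, \eqref{eq:rule} resamples coordinate $i$ of $\omega_\ell$ from its conditional law under
\begin{equation}\label{eq:mu}
\mu(\omega)\ \propto\ \exp\Big(\beta\sum_{\ell=1}^L\Phi(\omega_\ell)-\kappa\sum_{\ell=1}^L d(\omega_\ell,\omega_{\ell+1})\Big).
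\end{equation}
The constant ring $(a,\dots,a)$ has weight $e^{\beta L\Phi(a)}$, so equilibria are compared at rationality $\beta L$. However, a better profile can take over the ring one position at a time. The barrier between two equilibria is therefore crossed at rationality $\beta$ only.

\subsection{Convergence time in general potential games}

\begin{theorem}\label{thm:main}
Let $\beta=N$, $L=\lceil 2\log(eA)/\epsilon\rceil$ and $\kappa=\log(AL)$. On the class of all potential games, log-linear learning with recall converges in
\[
T_0:=36N^3e^{3N}A^{3N+3}L^{2N+7}\log(AL)=(A/\epsilon)^{O(N)}
\]
rounds.
\end{theorem}

The proof is in Section~\ref{sec:proof}. Neither the parameters nor the bound involve $\Delta$. The next result shows that the degree in $1/\epsilon$ must grow linearly with $N$.

\begin{theorem}\label{thm:lower}
Let $2\le n\le N$ and $\epsilon\le1/4$. If a stationary rule converges in $T\in\mathbb N$ rounds on the potential games with gap at least $1/(2n)$, then
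\[
T\ \ge\ \frac1{2n}\Big(\frac{A-1}{4\epsilon}\Big)^{(n-1)/2}.
\]
For $n=N$, it suffices that the rule converges on the symmetric games in this class.
\end{theorem}

For $n=N$ the bound is at least $(A/(128\epsilon))^{(N-1)/2}$, which is at least $(A/\epsilon)^{(N-1)/16}$ when $\epsilon\le1/128$. In this range, \emph{the optimal convergence time of stationary rules is $(A/\epsilon)^{\Theta(N)}$}.

Theorem~\ref{thm:lower} also explains when the exponent $1/\Delta$ of \cite{MOCK} is necessary. Consider the games with gap at least $\Delta\le1/4$, and take $n=\min\{N,\lfloor1/(2\Delta)\rfloor\}$. Together with Theorem~\ref{thm:main} and the bound of \cite{MOCK} (stated for $A\ge4$), it shows that the best degree in $1/\epsilon$ is $\Theta(\min\{N,1/\Delta\})$.

Our rule uses more memory as $\epsilon$ decreases. Some growth is unavoidable.

\begin{theorem}\label{thm:memory}
Suppose that a stationary rule with at most $m$ states per player converges in $T\in\mathbb N$ rounds on all potential games. With $k=(mA)^2$,
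\[
\log(1+10kT)\ \ge\ \frac{(40\epsilon)^{-1/(4k)}-1}{4k}.
\]
\end{theorem}

In particular, no rule whose only state is the last action is polynomial in $1/\epsilon$, however it is tuned. Both lower bounds are proved in Appendix~\ref{app:lower}. Table~\ref{tab} compares the results.

\begin{table}[t]
\centering\small
\caption{Convergence time to an $\epsilon$-efficient Nash equilibrium.}\label{tab}
\begin{tabular}{llll}
\toprule
Games & Result & Assumptions & Time\\
\midrule
General & \cite{MOCK} & gap $\Delta$ & $(A^N/\epsilon)^{O(1/\Delta)}$\\
General & Theorems \ref{thm:main}, \ref{thm:lower} & none & $(A/\epsilon)^{\Theta(N)}$\\
Generic & Theorem \ref{thm:generic} & exact payoffs & $(A^N/\epsilon)^{O(1)}$\\
\midrule
Symmetric & \cite{SS} & $\lambda$-Lipschitz, count-dependent clocks & $\tilde O(N(A\lambda/\epsilon)^{A/\epsilon})$\\
Symmetric & \cite{MOCK} & gap $\Delta$, count-dependent clocks & $(N^A/\epsilon)^{O(1/\Delta)}$\\
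Symmetric & Theorem \ref{thm:generic} & all action counts observed & $(N^A/\epsilon)^{O(1)}$\\
\midrule
Supermodular & Theorem \ref{thm:super} & shared counter, time average & $(NA/\epsilon)^{O(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Convergence time in generic and symmetric potential games}

The factor $L^{2N}$ in Theorem~\ref{thm:main} arises because every player pays separately for a switch. If players can tell that the profile has changed, a joint switch needs to be charged only once. In both variants below, unselected players still play $a_j^{t-L}$.

Call a game \emph{generic} if $a_{-i}\mapsto U_i(b,a_{-i})$ is injective for all $i$ and $b$. This excludes a set of potential games of measure zero. Each player now also recalls her last $L$ realized payoffs $u_i^s$, and the bonus rewards repeating both the action and its payoff:
\begin{equation}\label{eq:generic}
p_i^t(b)\propto\exp\Big(\beta U_i(b,a^t_{-i})+\kappa\sum_{s\in\{t-1,\,t-L+1\}}\one\big[b=a_i^s,\ U_i(b,a^t_{-i})=u_i^s\big]\Big).
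\end{equation}

In a \emph{symmetric} game, $\Phi(a)$ depends only on the vector that counts the players on each action. Here we extend the feedback of Definition~\ref{def:rule}. Players observe and recall the last $L$ count vectors $x^s$, and the selected player sees the count vector $v$ of $a^t_{-i}$. Writing $\mathbf e_b$ for a unit vector, she uses
\begin{equation}\label{eq:sym}
p_i^t(b)\propto(v_b+1)\exp\Big(\beta U_i(b,a^t_{-i})+\kappa\sum_{s\in\{t-1,\,t-L+1\}}\one[v+\mathbf e_b=x^s]\Big).
\end{equation}
The factor $v_b+1$ cancels the multinomial entropy, as the modified clocks of \cite{SS} do.

\begin{theorem}\label{thm:generic}
Let $X=A^N$ for rule \eqref{eq:generic} on generic games, and $X=\binom{N+A-1}{A-1}$ for rule \eqref{eq:sym} on symmetric games. With $\beta=1$, $L=\lceil2\log(eX)/\epsilon\rceil$ and $\kappa=\log(XL)$, each rule converges in $10^3N^3AX^6L^{10}\log(XL)$ rounds.
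\end{theorem}

The proof is in Appendix~\ref{app:generic}. In both cases an absolute constant replaces the exponent $1/\Delta$. By Theorem~\ref{thm:lower}, the first bound is impossible without genericity, and the second is impossible without extra feedback.

\subsection{Convergence time in supermodular potential games}

A potential is \emph{supermodular} if $\Phi(a\vee a')+\Phi(a\wedge a')\ge\Phi(a)+\Phi(a')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. This covers two-action coordination games on any weighted graph, with arbitrary individual preferences.

Suppose that all players know the position $\ell\in[L]$ with $\ell\equiv t$. One switch per plan is then enough. For $A=2$, player $i$ keeps a threshold $x_i\in\{0,\dots,L\}$ and plays $\one[x_i\ge\ell]$. If she is selected and $x_i\in\{\ell-1,\ell\}$, she instead plays $b$ with probability proportional to $e^{\beta U_i(b,a^t_{-i})}$, where $\beta=1/N$, and sets $x_i=\ell-1+b$. For general $A$ she keeps $A-1$ thresholds, as described with the proof in Appendix~\ref{app:super}.

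\begin{theorem}\label{thm:super}
There are $L,T\le(NA/\epsilon)^{O(1)}$ such that, for every supermodular potential and all initial thresholds,
\[
\frac1L\sum_{s=t}^{t+L-1}\E[\Phi(a^s)]\ge\Phi^*-\epsilon\qquad\text{for all }t\ge T.
\]
\end{theorem}

Without the shared counter, this guarantee requires $T+L$ to be exponential in $N$ for small fixed $\epsilon$. See the end of Appendix~\ref{app:lower1}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We work in a setting that also covers Theorems~\ref{thm:generic} and~\ref{thm:noise}. Let $\cX$ be the vertex set of a finite graph of diameter at most $N$. Let $c$ be a metric on $\cX$, and let $\Phi:\cX\to[0,1]$ attain its maximum $\Phi^*$ at $x^*$. For a ring $\omega\in\cX^L$, put
\[
C(\omega)=\sum_{\ell=1}^Lc(\omega_\ell,\omega_{\ell+1}),\qquad
\mu(\omega)=\frac1Z\exp\Big(\beta\sum_{\ell=1}^L\Phi(\omega_\ell)-C(\omega)\Big),
\]
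where $Z$ is the normalizing constant.

\begin{definition}\label{def:ring}
A \emph{ring chain with constants $(\theta,B,\Gamma)$} is a Markov chain $\omega^t$ on $\cX^L$ that applies a transition matrix $P_\ell$ in the rounds $t\equiv\ell$, and satisfies the following.
\begin{enumerate}
\item[(i)] Each $P_\ell$ is reversible with respect to $\mu$ and has nonnegative eigenvalues. Moreover, $P_\ell(\omega,\omega')\ge\theta>0$ whenever $\omega'$ is obtained by moving $\omega_\ell$ along an edge.
\item[(ii)] $|\cX|\Lambda^L\le B$, where $\Lambda=\max_x\sum_ye^{-c(x,y)}\ge1$.
\item[(iii)] $c(x',x^*)+c(x^*,y)+c(y,x)\le\Gamma$ for all $x,x'$ and all $y$ on a shortest graph path from $x$ to $x^*$.
\end{enumerate}
\end{definition}

Let $\mu^t$ be the law of $\omega^t$. For every position $\ell$,
\begin{equation}\label{eq:decomp}
\E[\Phi(\omega^t_\ell)]\ \ge\ \underbrace{\E_\mu[\Phi(\omega_\ell)]}_{\text{first term}}-\underbrace{\|\mu^t-\mu\|_{TV}}_{\text{second term}} .
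\end{equation}
We use one lemma for each term. Both rely on the following consequence of (ii), obtained by summing out the variables from last to first:
\begin{equation}\label{eq:sum}
\sum_{\omega_1,\dots,\omega_\ell}\ \prod_{k=1}^{\ell-1}e^{-c(\omega_k,\omega_{k+1})}\le|\cX|\Lambda^{\ell-1}\le B\qquad(1\le\ell\le L).
\end{equation}

\begin{lemma}\label{lem:eff}
For every $\ell$, $\E_\mu[\Phi(\omega_\ell)]\ge\Phi^*-\frac{\log B}{\beta L}$. Also, $\mu_{\min}:=\min_\omega\mu(\omega)\ge e^{-L(\beta+\Gamma)}/B$.
\end{lemma}

\begin{proof}
By \eqref{eq:sum}, $\sum_\omega e^{-C(\omega)}\le B$. The ring $(x^*,\dots,x^*)$ gives $Z\ge e^{\beta L\Phi^*}$. Hence
\[
\E_\mu\exp\Big(\beta\sum_\ell(\Phi^*-\Phi(\omega_\ell))\Big)=\frac{e^{\beta L\Phi^*}}Z\sum_\omega e^{-C(\omega)}\le B .
\]
Jensen's inequality and the invariance of $\mu$ under rotations give the first claim. For the second, $Z\le e^{\beta L}B$, and $c\le\Gamma$ by (iii) and the triangle inequality.
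\end{proof}

Define the Dirichlet forms $\cE_\ell(f)=\frac12\sum_{\omega,\omega'}\mu(\omega)P_\ell(\omega,\omega')(f(\omega)-f(\omega'))^2$.

\begin{lemma}\label{lem:poincare}
Every $f:\cX^L\to\mathbb R$ satisfies $\Var_\mu(f)\le R\sum_{\ell}\cE_\ell(f)$, where $R=2NLBe^{\beta+\Gamma}/\theta$.
\end{lemma}

The point is that $R$ contains $e^\beta$, whereas Lemma~\ref{lem:eff} involves $\beta L$. We prove Lemma~\ref{lem:poincare} in Section~\ref{sec:poincare}.

\begin{proposition}\label{prop}
Suppose $\beta\ge1$, $L\ge2/\epsilon$ and $\log B\le\beta L\epsilon/2$. From any initial ring, $\E[\Phi(\omega^t_\ell)]\ge\Phi^*-\epsilon$ for all $\ell$ and all
\[
t\ \ge\ 12NL^5B(\beta+\Gamma)e^{\beta+\Gamma}/\theta .
\]
\end{proposition}

\begin{proof}
\textbf{First term.} By Lemma~\ref{lem:eff}, it is at least $\Phi^*-\epsilon/2$.

\noindent\textbf{Second term.} By Lemma~\ref{lem:poincare} and Lemma~\ref{lem:scan} in Appendix~\ref{app:markov}, it is at most $\epsilon/2$ once $\lfloor t/L\rfloor\ge RL^2\log\frac1{\epsilon^2\mu_{\min}}$. Lemma~\ref{lem:eff} gives
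\[
\log\frac1{\epsilon^2\mu_{\min}}\le\frac2\epsilon+\log B+L(\beta+\Gamma)\le3L(\beta+\Gamma).
\]
So $t\ge6RL^4(\beta+\Gamma)$ suffices, and this is the stated bound. Now apply \eqref{eq:decomp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\cX=\cA^N$, with unilateral deviations as edges, and $c=\kappa d$. Then $\mu$ is the law \eqref{eq:mu}.

By Section~\ref{sec:alg}, $P_\ell$ is an average of $N$ conditional expectation operators. These are orthogonal projections in $L^2(\mu)$, so $P_\ell$ is reversible with nonnegative eigenvalues. Every action in \eqref{eq:rule} has probability at least $e^{-\beta-2\kappa}/A$. Thus (i) holds with $1/\theta=Ne^NA^3L^2$.

Next, $\Lambda=(1+(A-1)e^{-\kappa})^N\le e^{N/L}$, so (ii) holds with $B=(eA)^N$. On a shortest path, $d(x^*,y)+d(y,x)=d(x^*,x)\le N$, so (iii) holds with $\Gamma=2N\kappa$.

The choice of $L$ gives $L\ge2/\epsilon$ and $\log B\le\beta L\epsilon/2$. Since $\beta+\Gamma\le3N\kappa$ and $e^{\beta+\Gamma}=e^N(AL)^{2N}$, the time in Proposition~\ref{prop} is at most $T_0$. Finally, $a^t=\omega^t_\ell$ for $\ell\equiv t$.
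\end{proof}

\subsection{Proof of Lemma \ref{lem:poincare}}\label{sec:poincare}

We use the canonical path method \cite[Chapter 13]{LP}, with all paths ending at $\omega^*=(x^*,\dots,x^*)$.

\paragraph{Paths.} Fix a shortest path from each $x\in\cX$ to $x^*$. From a ring $\omega$, move $\omega_1$ to $x^*$ along its path, then $\omega_2$, and so on. This takes at most $NL$ transitions and repeats none. Let $W(z,z')$ be the total $\mu$-mass of the rings whose path uses the transition $z\to z'$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:paths}
\Var_\mu(f)\le\sum_\omega\mu(\omega)(f(\omega)-f(\omega^*))^2\le NL\sum_{z,z'}W(z,z')(f(z)-f(z'))^2 .
\end{equation}

\paragraph{Load of a transition.} Suppose that $z\to z'$ changes position $\ell$ and lies on the path from $\omega$. Then
\[
z=(x^*,\dots,x^*,y,\omega_{\ell+1},\dots,\omega_L),
\]
where $y$ is on a shortest path from $\omega_\ell$ to $x^*$. The first $\ell-1$ entries of $z$ maximize $\Phi$, so
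\[
\sum_k\Phi(\omega_k)\le\sum_k\Phi(z_k)+1 .
\]
After its leading copies of $x^*$ are merged, $z$ is a subsequence of the cyclic sequence $(\omega_1,x^*,y,\omega_\ell,\omega_{\ell+1},\dots,\omega_L)$. This includes the cases $\ell=1$ and $\ell=L$. The triangle inequality and (iii) give
\[
C(z)\le\Gamma+\sum_{k=\ell}^Lc(\omega_k,\omega_{k+1}).
\]
Together, these bounds yield
\[
\mu(\omega)\le\mu(z)\,e^{\beta+\Gamma}\prod_{k=1}^{\ell-1}e^{-c(\omega_k,\omega_{k+1})}.
\]
The transition determines $\omega_{\ell+1},\dots,\omega_L$. Summing over the other entries with \eqref{eq:sum}, and then using (i), we get
\[
W(z,z')\le Be^{\beta+\Gamma}\mu(z)\le\frac{Be^{\beta+\Gamma}}\theta\,\mu(z)P_\ell(z,z').
\]
Substituting this into \eqref{eq:paths} proves the lemma.\qed

\section{Robustness of log-linear learning with recall}

We now remove both the scheduler and the payoff vector. In each round, player $i$ sees a single number $\hat u_i^t\in[0,1]$. Given everything that happened before this observation, its mean is within $\xi\ge0$ of $U_i(a^t)$. The random part of the noise need not be small. For example, $\hat u_i^t$ may be one bit.

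Keep $\beta,\kappa,L,T_0$ from Theorem~\ref{thm:main}, and set
\[
M=\lceil(3NT_0/\epsilon)^2\rceil,\qquad D=ML,\qquad q=\frac{\epsilon}{16NDT_0}.
\]
Every player always follows her plan. At the start of each round she tosses a private coin that shows heads with probability $q$. On heads, unless she is already running a test, she starts a \emph{test} of the current entry:
\begin{enumerate}
\item She computes the average $\bar u$ of her observations at this entry over $M$ successive cycles, beginning with the current round.
\item With probability $e^{-\beta\bar u-\kappa h}$ she replaces the entry by a uniform action. Here $h\in\{0,1,2\}$ counts the adjacent entries of her plan that equal the tested one.
\end{enumerate}
Her state consists of the plan and the data of any running test, all initially arbitrary.

\begin{theorem}\label{thm:noise}
In every potential game and from all initial states, this rule satisfies
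\[
\E[\Phi(a^t)]\ge\Phi^*-2\epsilon-3NT_0\xi\qquad\text{for all } t\ge34DT_0^2/\epsilon=(A/\epsilon)^{O(N)} .
\]
\end{theorem}

\begin{proof}
\textbf{An ideal chain.} Consider the chain that does nothing unless exactly one player tosses heads. In that case she performs step 2 at once, with her exact payoff in place of $\bar u$. Exactly one head has probability $r=Nq(1-q)^{N-1}\in[Nq/2,1/2]$. In a round $t\equiv\ell$, player $i$ therefore moves to a given other action with probability
\[
\frac r{NA}\,e^{-\beta U_i(\omega_\ell)-\kappa h}.
\]
As a function of her entry, the law \eqref{eq:mu} is proportional to $e^{\beta U_i(\omega_\ell)+\kappa h}$, so detailed balance holds. The chain stays put with probability at least $1/2$, so its eigenvalues are nonnegative. It is a ring chain with the constants from the proof of Theorem~\ref{thm:main}, except that $\theta$ is multiplied by $r$. By Proposition~\ref{prop}, its expected loss after $H=\lceil T_0/r\rceil$ rounds is at most $\epsilon$. Note that $HNq\le3T_0$ and $H+D\le34DT_0^2/\epsilon$.

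\textbf{Coupling.} Attach to every player and round a coin, a uniform variable $V\in[0,1]$ and a uniform action, all independent. A test started in that round replaces the entry by that action if $V\le e^{-\beta\bar u-\kappa h}$. Fix $t\ge H+D$. Start the ideal chain from the real plans at the end of round $t-H$, and drive it with the same variables.

Let $G$ be the event that the $D$ rounds ending at $t-H$ contain no head, the $D$ rounds ending at $t$ contain no head, and any two heads in $(t-H,t]$ are more than $D$ rounds apart. Then
\[
\Pr(G^c)\le2DNq+HNq\cdot(D+1)Nq\le8T_0DNq=\epsilon/2 .
\]
On $G$, all older tests end by round $t-H$. Each later test runs alone and ends before round $t$.

\textbf{Estimation errors.} For a real test started in $(t-H,t]$, let $\bar U$ be the average true payoff in its $M$ sampled rounds. The centered observations are martingale differences of variance at most $1/4$. Hence, given the past at the start of the test,
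\[
\E|\bar u-\bar U|\le\frac1{2\sqrt M}+\xi .
\]
Call the test wrong if using $\bar U$ in place of $\bar u$ would change its decision. The variable $V$ is independent of $(\bar u,\bar U,h)$, so this has probability at most $\beta\,\E|\bar u-\bar U|$. The expected number of tests is at most $3T_0$. Thus some test is wrong with probability at most $\epsilon/2+3NT_0\xi$.

If $G$ holds and no test is wrong, induction over the tests shows that the two processes have the same plans in round $t$. Adding the two failure probabilities to the ideal loss $\epsilon$ proves the theorem.
\end{proof}

For $\xi=0$ this rate is optimal, even on generic games. Indeed, under Bernoulli feedback the law of play in each round is continuous in the utilities. Generic games are dense, so a guarantee for them extends to all potential games. Exact feedback can simulate Bernoulli feedback, and so Theorem~\ref{thm:lower} applies.

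\section{Conclusion}

The optimal time for a stationary rule to reach an $\epsilon$-efficient Nash equilibrium is $(A/\epsilon)^{\Theta(N)}$. Log-linear learning attains it once players recall their own actions and form habits, and a variant attains it under noisy one-point feedback. In generic games with exact payoffs, the time is polynomial in the size of the game and in $1/\epsilon$.

We have not optimized the exponents. For fixed $N$ and $A$, the best degree in $1/\epsilon$ lies between $(N-1)/2$ and $2N+7$. Its exact value remains open, as does the least memory that permits polynomial time.

\appendix

\section{Background on cyclic Markov chains}\label{app:markov}

Our chains update the positions in a fixed order. Comparisons between fixed and random orders are known, see for example \cite{GM}. We prove the version that we use.

\begin{lemma}\label{lem:scan}
Let $P_1,\dots,P_L$ be transition matrices that are reversible with respect to a positive law $\mu$ and have nonnegative eigenvalues. Suppose $\Var_\mu(f)\le R\sum_\ell\cE_\ell(f)$ for all $f$. If they are applied cyclically from any initial law, then $\|\mu^t-\mu\|_{TV}\le\epsilon/2$ whenever $\lfloor t/L\rfloor\ge RL^2\log\frac1{\epsilon^2\mu_{\min}}$.
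\end{lemma}

\begin{proof}
Norms are taken in $L^2(\mu)$. Put $f_t=\mu^t/\mu-1$. By reversibility, $f_\ell=P_\ell f_{\ell-1}$ for $\ell\in[L]$. Let $\delta_\ell=\cE_\ell(f_{\ell-1})=\langle f_{\ell-1},(I-P_\ell)f_{\ell-1}\rangle$. Every eigenvalue $s\in[0,1]$ satisfies $(1-s)^2\le1-s\le1-s^2$, so
\[
\|f_{\ell-1}-f_\ell\|^2\le\delta_\ell\le\|f_{\ell-1}\|^2-\|f_\ell\|^2 .
\]
The map $f\mapsto\cE_\ell(f)^{1/2}$ is a seminorm bounded by $\|f\|$. Therefore
\[
\cE_\ell(f_0)^{1/2}\le\delta_\ell^{1/2}+\|f_0-f_{\ell-1}\|\le\sum_{k=1}^L\delta_k^{1/2}.
\]
It follows that $\|f_0\|^2\le RL^2\sum_k\delta_k\le RL^2(\|f_0\|^2-\|f_L\|^2)$. So each full cycle multiplies $\|f_t\|^2$ by at most $e^{-1/(RL^2)}$, and no step increases it. Conclude using $\|f_0\|^2\le1/\mu_{\min}$ and $\|\mu^t-\mu\|_{TV}\le\|f_t\|/2$.
\end{proof}

\section{Lower bounds}\label{app:lower}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower1}

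Exactly one player is selected in each round, so even players who do not interact are correlated. We first bound this correlation.

\begin{lemma}\label{lem:perm}
Let $Y_i=(\one[I_s=i])_{s\le t}$. For nonnegative functions $g_1,\dots,g_N$,
\[
\E\prod_ig_i(Y_i)\le\prod_i\big(\E\, g_i(Y_i)^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Carlen, Lieb and Loss \cite{CLL} proved that the permanent of an $N\times N$ matrix with columns $v_i$ has absolute value at most $N!\,N^{-N/2}\prod_i\|v_i\|_2$. The case $t=1$ is this inequality for $v_i=(g_i(1),g_i(0),\dots,g_i(0))$. For larger $t$, apply that case to $I_t$ given $I_1,\dots,I_{t-1}$. Then apply the induction hypothesis to the resulting conditional $L^2$ norms.
\end{proof}

\paragraph{The games.} In the game $\mathcal G_0$, let $U_i(a)=\frac1{2n}\one[a_i=0]$ for $i\le n$, and $U_i=0$ for $i>n$. Its potential is $\sum_iU_i$ and its gap is $1/(2n)$. For an action $z\ne0$, the game $\mathcal G_z$ adds $\one[a_1=\dots=a_n=z]$ to the potential and to $U_1,\dots,U_n$. Its potential is $1$ when this indicator is $1$, and at most $1/2$ otherwise. All these games are in the stated class, and they are symmetric when $n=N$.

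\paragraph{The initial states.} In $\mathcal G_0$, a player always sees the same payoff vector. Her trajectory depends only on her initial state, her private randomness and $Y_i$. Run the rule in $\mathcal G_0$ from some fixed states, and let $p_i^s(z)=\Pr(a_i^s=z)$. Convergence gives
\[
\sum_{i\le n}\sum_{z\ne0}p_i^s(z)\le2n\epsilon\qquad\text{for all }s\ge T.
\]
Fix an integer $K$, and let $\bar p_i(z)$ be the average of $p_i^s(z)$ over $T\le s<T+K$. Choose $z\ne0$ with $\sum_{i\le n}\bar p_i(z)\le2n\epsilon/(A-1)$.

Now draw new initial states independently across players. Player $i$ receives the law of her state after a uniformly random number of rounds in $\{T,\dots,T+K-1\}$. From this start, in $\mathcal G_0$,
\[
\Pr(a_i^t=z)\le\bar p_i(z)+T/K\qquad\text{for all }t\le T.
\]

\paragraph{Joint experiments are rare.} Let $J\subset[n]$ have $n-1$ elements. Given the selections, the players are independent in $\mathcal G_0$. Apply Lemma~\ref{lem:perm} with $g_i=\Pr(a_i^t=z\mid Y_i)$ for $i\in J$, and $g_i=1$ otherwise. Using $g_i^2\le g_i$ and the inequality of arithmetic and geometric means,
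\[
\Pr(a_i^t=z\text{ for all }i\in J)\le\prod_{i\in J}\Pr(a_i^t=z)^{1/2}\le\eta^{(n-1)/2},\qquad\eta:=\frac{4\epsilon}{A-1}+\frac TK .
\]
Let $E$ be the event that, in some round $t\le T$ of $\mathcal G_0$, at least $n-1$ of the first $n$ players play $z$. Then $\Pr(E)\le nT\eta^{(n-1)/2}$.

\paragraph{Combination.} Run $\mathcal G_0$ and $\mathcal G_z$ with the same initial states and the same randomness. Outside $E$, induction on the rounds shows that all observed payoff vectors and all actions agree up to round $T$. The potential of $\mathcal G_z$ in round $T$ is then at most $1/2$. Convergence in $\mathcal G_z$ therefore forces $1-\epsilon\le\frac12+\frac12\Pr(E)$, so $nT\eta^{(n-1)/2}\ge1/2$. Letting $K\to\infty$ proves the theorem.\qed

\medskip
If the guarantee holds only for averages over $L$ consecutive rounds, take $K$ to be a multiple of $L$ and use the horizon $T+L$. The same bound follows for $T+L$. For $A=2$ the games above are supermodular, which justifies the remark after Theorem~\ref{thm:super}.

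\subsection{Proof of Theorem \ref{thm:memory}}

We count behaviors by rounding the logarithms of transition probabilities, an idea used for probabilistic automata in \cite{DS}.

For $x,y\in[0,1/4]$, let $\mathcal G(x,y)$ have utilities
\[
U_1=\tfrac12\one[a_1=a_2]+x\one[a_1=0],\qquad U_2=\tfrac12\one[a_1=a_2]+y\one[a_2=1],
\]
and $U_i=0$ for $i>2$. Its potential is $\frac12\one[a_1=a_2]+x\one[a_1=0]+y\one[a_2=1]$. For $t\ge T$, the event $a_1^t=a_2^t=0$ has probability at least $0.9$ if $x\ge y+10\epsilon$, and at most $0.1$ if $y\ge x+10\epsilon$.

The behavior of player $i\in\{1,2\}$ is described by a list of at most $2k$ numbers. These are the probabilities of each action and next state, given her state, whether she is selected, and the other's action. The list depends on the game only through her own parameter $x$ or $y$. The states and last actions of the two players form a Markov chain $P$ on $k$ points, after padding with duplicate states if needed. Each entry of $P$ is an average, over the selection, of a product of one number from each list.

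Let $\tau=1/(10kT)$. The \emph{signature} of a value $x$ records $\lfloor4k\log(1+p/\tau)\rfloor$ for every number $p$ in the two lists at parameter $x$. There are at most $(1+4k\log(1+10kT))^{4k}$ signatures, and more than $1/(40\epsilon)$ multiples of $10\epsilon$ in $[0,1/4]$. It suffices to show that these multiples have distinct signatures.

Suppose that $x>y$ share a signature. Let $P$ and $P'$ be the chains of $\mathcal G(x,y)$ and $\mathcal G(y,x)$, and put $\rho=e^{1/(4k)}$. Corresponding numbers in the lists satisfy $p'\le\rho p+(\rho-1)\tau$. Applying this to both factors of a product gives $P'\le\rho^2P+(\rho^2-1)\tau$ entrywise, and the same holds with $P$ and $P'$ exchanged. Hence the positive transition matrices with entries $(1-k\tau)P+\tau$ and $(1-k\tau)P'+\tau$ agree entrywise within a factor $\rho^2$.

By the Markov chain tree theorem \cite{LR}, the stationary probability of a point is proportional to the sum, over spanning trees directed to that point, of the product of their $k-1$ transition probabilities. The two stationary laws thus agree within a factor $\rho^{4k}=e$.

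Each of these laws is obtained by running the original chain from a uniform point for a geometric number of rounds. This number is less than $T$ with probability at most $k\tau T=0.1$. So the event $a_1=a_2=0$ has probability at least $0.81$ under the first law and at most $0.2$ under the second. Since $0.81>0.2e$, this is a contradiction.\qed

\section{Generic and symmetric potential games}\label{app:generic}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
After $L$ rounds, all recalled payoffs and counts are true observations. We start the analysis there, with the metric $c(x,y)=\kappa\one[x\ne y]$.

\textbf{Generic games.} Take $\cX=\cA^N$ as before. By genericity, the indicator in \eqref{eq:generic} equals $\one[(b,a_{-i}^t)=a^s]$. The rule therefore resamples one coordinate from its conditional law under $\mu$, and $P_\ell$ is again an average of orthogonal projections. Each move along an edge has probability at least $e^{-\beta-2\kappa}/(NA)$.

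\textbf{Symmetric games.} Let $\cX$ be the set of count vectors, where an edge moves one player. Its diameter is $N$. Fix the entries of the ring outside position $\ell$, and write $\mu(x)$ for the mass of the ring with $\omega_\ell=x$. For a count vector $v$ of $N-1$ players, define
\[
w_v(v+\mathbf e_b)=(v_b+1)\,\mu(v+\mathbf e_b)\quad(b\in\cA),
\]
and $w_v=0$ elsewhere. From $x=v+\mathbf e_b$, the selection leaves the counts $v$ with probability $(v_b+1)/N$. Rule \eqref{eq:sym} then draws the new vector proportionally to $w_v$. So the ring of counts is a Markov chain, and
\[
\mu(x)P_\ell(x,x')=\frac1N\sum_v\frac{w_v(x)\,w_v(x')}{\sum_yw_v(y)} .
\]
This matrix is symmetric and positive semidefinite, so $P_\ell$ is reversible with nonnegative eigenvalues. Since $\sum_b(v_b+1)\le NA$, each move along an edge has probability at least $e^{-\beta-2\kappa}/(N^2A)$.

\textbf{Combination.} In both cases $|\cX|=X$ and $\Lambda\le1+Xe^{-\kappa}=1+1/L$. We have a ring chain with
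\[
1/\theta=eN^2A(XL)^2,\qquad B=eX,\qquad\Gamma=3\kappa .
\]
The hypotheses of Proposition~\ref{prop} hold by the choice of $L$. Using $\beta+\Gamma\le4\kappa$, the convergence time is at most $L+48e^3N^3AX^6L^{10}\kappa\le10^3N^3AX^6L^{10}\kappa$.
\end{proof}

\section{Supermodular potential games}\label{app:super}

We use two published facts.
\begin{itemize}
\item \cite{Lov} Let $\Phi:\{0,1\}^N\to[0,1]$ be supermodular. For an ordering $\sigma$ of the players, let $m_i^\sigma\in[-1,1]$ be the change in $\Phi$ caused by player $i$ when the players switch from $0$ to $1$ in that order. Then $\langle m^\sigma,x\rangle$ is minimized by any $\sigma$ that sorts $x$ decreasingly.
\item \cite{DF} Let $\nu$ be a probability measure with a continuous log-concave density on a convex body of diameter $\varrho$. If a piecewise smooth surface divides the body into $S$ and $S^c$, then the integral of the density over the surface is at least $\frac2\varrho\min\{\nu(S),\nu(S^c)\}$.
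\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:super}]
First let $A=2$. Choose $L=\tilde O(N^2/\epsilon)$ with $N^2\log(L+1)\le\epsilon L/2$. For thresholds $x\in\{0,\dots,L\}^N$, put
\[
F(x)=\sum_{\ell=1}^L\Phi\big((\one[x_i\ge\ell])_i\big),\qquad\mu(x)\propto e^{\beta F(x)} .
\]
Moving $x_i$ between $\ell-1$ and $\ell$ changes only the $\ell$-th term of $F$. Hence $P_\ell$ is an average of conditional expectation operators for $\mu$.

\textbf{Efficiency.} We have $\max F=L\Phi^*$, and so $\E_\mu e^{\beta(L\Phi^*-F)}\le(L+1)^N$. Jensen's inequality gives $\E_\mu[F]/L\ge\Phi^*-\epsilon/2$.

\textbf{Mixing.} We follow the lattice argument of \cite{AK}. Telescoping along the decreasing order of $x$, and using the first fact, gives
\[
F(x)=L\Phi(0)+\min_\sigma\langle m^\sigma,x\rangle .
\]
This formula extends $F$ to a concave function on $\mathbb R^N$ that is $1$-Lipschitz in the $\ell_1$ norm. As $\beta=1/N$, the function $e^{\beta F}$ stays within a factor $e^{1/2}$ of its central value on the unit cube around each lattice point. Apply the second fact to unions of these cubes in $[-\frac12,L+\frac12]^N$. For every set $S$ of lattice points,
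\[
\sum_{\substack{x\in S,\ y\notin S\\ \|x-y\|_1=1}}\mu(x)\ \ge\ \frac{2\min\{\mu(S),\mu(S^c)\}}{e\sqrt N(L+1)} .
\]
The matrix $\frac1L\sum_\ell P_\ell$ moves to each lattice neighbor with probability at least $1/(4NL)$. Its conductance is therefore $\Omega(N^{-3/2}L^{-2})$. By Cheeger's inequality \cite[Chapter 13]{LP}, its spectral gap is at least half the squared conductance. So Lemma~\ref{lem:scan} applies with $R=O(N^3L^3)$.

Since $\log\frac1{\epsilon^2\mu_{\min}}=O(L)$, the law of the thresholds is within $\epsilon/2$ of $\mu$ from round $T=O(N^3L^7)$ on. Any $L$ consecutive rounds visit each position once. Their average expected potential is thus at least $\E_\mu[F]/L-\epsilon/2\ge\Phi^*-\epsilon$.

\textbf{General action sets.} We use a standard reduction to binary variables, cf.\ \cite{Sch}. Give player $i$ the bits $s_{i,1},\dots,s_{i,A-1}$. She plays $a_i(s)$, the largest index of a nonzero bit, or $0$ if there is none. Let $n=N(A-1)$, let $|s|$ be the number of nonzero bits, and put
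\[
g(a)=\Phi(a)-\sum_ia_i,\qquad f(s)=\frac{g(a(s))+|s|+n}{n+1}.
\]
The function $g$ is supermodular and nonincreasing. Also, $a(s\vee s')=a(s)\vee a(s')$ and $a(s\wedge s')\le a(s)\wedge a(s')$. Hence $f$ is supermodular.

We have $0\le\sum_ia_i(s)-|s|\le n$, and every profile has an encoding for which this difference is zero. So $f$ takes values in $[0,1]$, and
\[
\Phi^*-\Phi(a(s))\le(n+1)(\max f-f(s)).
\]
Run the binary rule for $f$ on the $n$ bits, with one threshold per bit and accuracy $\epsilon/(n+1)$. The selected player updates a uniformly chosen bit of her own. She can compute the required difference of $f$ from her payoff vector and her own bits. The binary case now gives the theorem.
\end{proof}

\end{document}
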